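# Computational Limits of Teaching Inverse Reinforcement Learners under Worldview Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who sees only some of the features on which a reward depends can imitate an expert perfectly and still perform badly. Haug, Tschiatschek and Singla (2018) bound the resulting loss in terms of the *teaching risk*, and they observe that a suboptimal demonstration can teach better than an optimal one. We study how far an efficient teacher can exploit this observation.

For a learner who matches two of three features exactly, it is NP-hard to improve on their bound by any fixed factor. This holds even if an almost lossless demonstration exists and the learner is known to maximize causal entropy. With deterministic transitions, the demonstration of least worst-case loss for two features can be found in time $N^{O(\log N)}$, where $N$ is the input length. This is optimal under the Exponential Time Hypothesis. If an exactly matching learner starts with no features and the teachable features span $\mathbb R^k$, $k\ge3$, then the best polynomial-time approximation factor for the number of features to teach is exactly $k/2$, unless P = NP.

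Finally, fix the discount factor and let the learner match a fixed number $\ell\ge2$ of bounded features up to a tolerance $\varepsilon$. The least worst-case loss can then be attained up to a factor $1+\alpha$ in time $(1+1/(\alpha\varepsilon))^{(\ell-1)/2}\operatorname{poly}(N)$. Under the Strong Exponential Time Hypothesis, this exponent cannot be lowered.

## 1 Introduction

Many algorithms for inverse reinforcement learning (IRL) return a policy whose feature expectations agree with those of a demonstration [1, 25]. If the reward is linear in the matched features, the learner earns as much as the demonstrator. A car that lacks a sensor, however, can reproduce everything it measures about a human driver and still drive unsafely.

Haug, Tschiatschek and Singla [14] model this situation by letting the learner observe a linear image of the true features, called its *worldview*. They prove that demonstrating an optimal policy to a learner who matches exactly costs at most the teaching risk times the diameter of the set of feature expectations. Their algorithm TRGreedy teaches additional features so as to reduce this risk.

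Their paper also suggests that there is room for improvement. In their five-state example, the teacher obtains a better guarantee by deliberately demonstrating a worse policy. In their experiments, learners often do well although the teaching risk is large. A teacher who knows the environment might therefore hope to compute a demonstration, or a small set of features, that is much better than the teaching risk predicts.

We give matching upper and lower bounds on the cost of doing so. Our main contributions are:

1. For exact matching of two out of three features, it is NP-hard to improve on the teaching-risk guarantee by any fixed factor, even when an almost lossless demonstration exists (Theorem 1). With one visible feature the problem is easy.
2. For exact matching of two features under deterministic transitions, the complexity is $N^{\Theta(\log N)}$, assuming the Exponential Time Hypothesis (Theorem 2).
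3. For exact matching, an empty initial worldview and teachable features that span $\mathbb R^k$ with $k\ge3$, the approximation threshold for the number of features is $k/2$, assuming P ≠ NP (Theorem 3).
4. For a fixed number $\ell\ge 2$ of bounded features, a fixed discount factor and a positive tolerance, we give an approximation scheme whose running time has exponent $(\ell-1)/2$ in the inverse accuracy. This is optimal under the Strong Exponential Time Hypothesis (Theorems 4 and 5).

## 2 Related Work

Machine teaching for IRL was studied in [5, 6] for learners who know the reward features, with the aim of using few demonstrations. Hardness results are known for minimizing a behaviour-cloning data set [3]. Tschiatschek et al. [23] optimize demonstrations for learners with preferences, using a bilevel program. In our setting demonstrations are free, and the difficulty comes from what the learner cannot see. We know of no earlier complexity bounds for choosing the demonstration in the model of [14].

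Under exact matching, the teacher solves a linear max-min problem. Such problems are NP-hard in general [13], and so is nonconvex minimization over a planar projection of a polytope [18, 20]. The closest recent result, due to Sugishita and Carvalho [22] and independently Ketkov and Prokopyev [16], is that bilevel linear programming is NP-complete with one leader variable. Our problem is more restricted: the objectives are opposed, which makes one leader variable easy, and the polytope must come from a Markov decision process (MDP). Within this class we obtain optimal approximation gaps and optimal running-time exponents.

Our constructions build on known ways of producing polygons with many vertices. The recursions for the parabola and the ball are MDP versions of ideas of Yarotsky [24] and of Ben-Tal and Nemirovski [2]. Disser and Skutella [8] hid hard problems inside long parametric solution paths. Our deterministic construction is a variant of the parametric shortest path constructions of Carstensen [7] and Mulmuley and Shah [19], as presented in [11]. Etessami et al. [10] used such graphs to obtain MDPs with large Pareto curves. A large number of vertices does not by itself bound the time needed to find one good vertex, which is our concern.

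Our algorithms use Gusfield's doubling argument [12] and the approximation of convex bodies by Dudley [9] and Bronshtein and Ivanov [4].

## 3 The Model

**Basic definitions.** We use the setting of [14]. A finite MDP has a discount factor $\gamma\in(0,1)$, features $\phi\colon S\to\mathbb R^k$ and reward $\langle w,\phi(s)\rangle$, where $\|w\|=1$. The permitted actions may depend on the state. For a stationary policy $\pi\in\Pi$, put
$$\mu(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\phi(s_t),\qquad R(\pi)=\langle w,\mu(\pi)\rangle .$$
Let $K=\mu(\Pi)$, and let $R^*$ and $R_{\min}$ be the largest and smallest values of $R$. The *relative performance* of $\pi$ is $(R(\pi)-R_{\min})/(R^*-R_{\min})$. We exclude the trivial case $R^*=R_{\min}$.

We use three standard facts [21]. The set $K$ is the convex hull of the feature expectations of deterministic stationary policies. History-dependent policies produce no further points. Finally, $K$ is a linear image of the explicitly given polytope of occupancy measures, and a policy can be read off from its occupancy measure.

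Norms are Euclidean, $B$ is the unit ball, and $h_X(u)=\max_{x\in X}\langle u,x\rangle$.

**Problem formulation.** The worldview is a linear map $A\colon\mathbb R^k\to\mathbb R^\ell$. A demonstration $\pi^T$ reaches the learner as the point $y=A\mu(\pi^T)$ of $Y=AK$. A learner with tolerance $\varepsilon\ge0$ returns some policy $\pi$ with $\|A\mu(\pi)-y\|\le\varepsilon$, and loses $R^*-R(\pi)$. The worst-case loss and its optimum are
$$\operatorname{Loss}_\varepsilon(y)=R^*-\min\{\langle w,x\rangle: x\in K,\ \|Ax-y\|\le\varepsilon\},\qquad \mathrm{OPT}_\varepsilon=\min_{y\in Y}\operatorname{Loss}_\varepsilon(y).$$

The teaching risk $\rho(A;w)$ is the length of the orthogonal projection of $w$ onto $\ker A$. For an optimal policy $\pi^*$, the exact-matching guarantee of [14] reads
$$\operatorname{Loss}_0(A\mu(\pi^*))\le\rho(A;w)\operatorname{diam}K. \tag{1}$$

**Assumptions on the teacher and on the learner.** The teacher knows the MDP, $A$ and $w$. Inputs are rational, with $w$ given up to normalization unless it is fixed in advance, and $N$ denotes their total length. Algorithms are deterministic and return policies whose descriptions have length polynomial in $N$.

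Several of our lower bounds also hold for one specific learner. The *maximum-entropy learner* matches $y$ exactly and, subject to this, maximizes the causal entropy $\mathbb E\sum_t\gamma^t\operatorname{Ent}(\pi_{s_t})$ [23, 25]. Its loss is at most $\operatorname{Loss}_0(y)$.

We use two hypotheses about CNF formulas with $n$ variables [15]. The Exponential Time Hypothesis (ETH) says that, for some $c_0>0$, 3-SAT cannot be solved in time $O(2^{c_0n})$. Its strong form (SETH) says that for every $c_0<1$ there is a clause width for which satisfiability cannot be solved in that time.

**Challenges when choosing a demonstration.** The teacher can always restrict attention to finitely many candidates.

**Proposition 1.** *The function $\operatorname{Loss}_\varepsilon(y)$ is nonnegative and jointly concave in $(y,\varepsilon)$. The value $\mathrm{OPT}_\varepsilon$ is attained at a vertex of $Y$. For $\ell\le1$ and $\varepsilon=0$, a best demonstration can be found in polynomial time.*

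With two features there can be exponentially many candidates. Consider a road with two lanes and stages $0,\dots,m$. A fair coin determines the initial lane. In the upper lane, the driver chooses the next lane. In the lower lane, another fair coin determines it.

Let $p_j$ be the probability of being in the upper lane at stage $j$. A deterministic policy is a string $b\in\{0,1\}^m$, and
$$p_0=\tfrac12,\qquad p_{j+1}=\tfrac12(1\pm p_j),$$
where the sign is the choice made at stage $j$. The sign and $p_j$ can be recovered from $2p_{j+1}-1$. Thus different strings give different values of $p_m$, all of them odd multiples of $2^{-m-1}$.

For either sign, $p_{j+1}(1-p_{j+1})=\frac14\,[\,p_j(1-p_j)+(1-p_j)\,]$. Iterating gives
$$-p_m^2=-p_m+4^{-m-1}+\sum_{j=0}^{m-1}4^{j-m}(1-p_j). \tag{2}$$
The right-hand side is affine in the visiting probabilities. Two suitable features therefore place all $2^m$ deterministic policies at distinct points $(p_m,-p_m^2)$ of a parabola.

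## 4 Beyond the Teaching Risk

**Hardness of improving the guarantee.** Given a CNF formula, we add a harmful alternative to the road. It offers one copy of the road for each clause, with some decisions frozen so that the clause is violated. The learner cannot see the harm. A demonstration $b$ can then be imitated harmfully exactly when $b$ violates a clause. This leads to our first theorem. All proofs are given in the Appendix.

**Theorem 1.** *Fix a rational $\gamma\in(0,1)$, a number $\rho\in(0,1]$ and $\delta\in(0,\frac12)$. Let $k=3$, let $A$ keep the first two coordinates, and let $w=(\sqrt{1-\rho^2},0,\rho)$, so that $\rho(A;w)=\rho$. For MDPs with discount factor $\gamma$ and $\operatorname{diam}K\ge1$, both of the following tasks are NP-hard.*

*(a) Distinguish $\mathrm{OPT}_0\le\delta\rho\operatorname{diam}K$ from $\mathrm{OPT}_0\ge(1-\delta)\rho\operatorname{diam}K$.*

*(b) Given that $\mathrm{OPT}_0\le\delta\rho\operatorname{diam}K$, find a demonstration under which the maximum-entropy learner loses less than $(1-\delta)\rho\operatorname{diam}K$.*

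Inequality (1) is easily seen to be tight in environments where every demonstration fails. Theorem 1 shows that it also limits efficient teachers in environments where an excellent demonstration exists. This holds at every positive level of teaching risk, and even for a teacher who knows that the learner maximizes entropy.

**Deterministic environments.** The road uses random transitions, whereas the example in [14] is deterministic. This difference changes the complexity.

**Theorem 2.** *Consider MDPs with deterministic transitions, $\ell=2$ and $\varepsilon=0$.*

*(a) A demonstration attaining $\mathrm{OPT}_0$ can be found in time $N^{O(\log N)}$.*

*(b) Fix $\gamma,\rho,\delta$ as in Theorem 1 and assume ETH. There is $c>0$ such that neither task of Theorem 1 can be performed in time $O(N^{c\log N})$, even for such MDPs with a single initial state.*

## 5 Teaching

**Feature teaching.** Suppose that the learner initially sees nothing and matches exactly. As in [14], the teacher selects the rows of $A$ from a finite set $\mathcal F\subset\mathbb R^k$ of teachable features. Fix a rational target $v\in(0,1)$. We call a subset of $\mathcal F$ *sufficient* if, once it has been taught, some demonstration guarantees relative performance at least $v$.

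**Theorem 3.** *Let $k\ge3$.*

*(a) If $\mathcal F$ spans $\mathbb R^k$, a sufficient set of at most $k/2$ times the minimum size can be found in polynomial time.*

*(b) Fix $k$, a rational $\gamma\in(0,1)$ and $\delta\in(0,\frac12)$. Let $\mathcal F=\{e_1,\dots,e_k\}$ and $w=(1,\dots,1)/\sqrt k$. It is NP-hard to distinguish the following cases:*

- *Teaching $e_1,e_2$ and giving a suitable demonstration guarantees relative performance at least $1-\delta$.*
- *For every proper subset of $\mathcal F$ and every demonstration, the maximum-entropy learner has relative performance at most $\delta$.*

*In particular, no factor below $k/2$ is achievable in polynomial time unless P = NP.*

The algorithm in (a) tries all sets of size at most one and otherwise teaches a whole basis. Unless P = NP, no efficient refinement of TRGreedy has a better worst-case approximation factor.

**Teaching with a tolerance.** The preceding reductions rely on very small differences between visible feature expectations. A learner with a positive tolerance ignores such differences, and the teacher can then use a short list of candidates.

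Assume that $\|A\phi(s)\|\le1$ for all $s$, and put $r=1/(1-\gamma)$, so that $Y\subseteq rB$. Algorithm 1 obtains its candidates by imitating fictitious experts that lie far outside $Y$.

> **Algorithm 1: Teaching by projection**
>
> **Require:** MDP, worldview $A$, reward weights $w$, tolerance $\varepsilon>0$, accuracy $\alpha>0$.
>
> 1. Form a rational grid $Z$ on the boundary of $[-2r,2r]^\ell$ such that every boundary point is within $\sqrt{2r\alpha\varepsilon}$ of $Z$.
> 2. For each $z\in Z$, compute the point $y_z\in Y$ nearest to $z$.
> 3. Estimate each $\operatorname{Loss}_\varepsilon(y_z)$ from above, within a factor $1+\alpha/(2+\alpha)$.
> 4. **Return** a policy that demonstrates the $y_z$ with the smallest estimate.

**Theorem 4.** *Fix $\ell$ and assume $\|A\phi(s)\|\le1$ for all $s$. Algorithm 1 finds a demonstration $y$ with $\operatorname{Loss}_\varepsilon(y)\le(1+\alpha)\mathrm{OPT}_\varepsilon$ in time*
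$$\Bigl(1+\frac1{(1-\gamma)\alpha\varepsilon}\Bigr)^{(\ell-1)/2}\operatorname{poly}(N).$$

**Optimality of the running time.** Algorithm 1 makes almost no use of the structure of the MDP. Nevertheless, under SETH, a teacher who inspects the whole transition table cannot achieve a better exponent.

**Theorem 5.** *Assume SETH. Fix $\ell\ge2$, rational numbers $\gamma\in(0,1)$ and $\beta>-1$, and $0<c<(\ell-1)/2$. For $\varepsilon\in(0,1)$ put $\alpha=\varepsilon^\beta$. No algorithm always finds a demonstration $y$ with $\operatorname{Loss}_\varepsilon(y)\le(1+\alpha)\mathrm{OPT}_\varepsilon$ in time*
$$(1/(\alpha\varepsilon))^{(\ell-1)/2-c}\operatorname{poly}(N).$$
*This holds even if $k=\ell+1$, $A$ keeps the first $\ell$ coordinates, and $\|A\phi(s)\|\le1$ for all $s$.*

The choice $\beta=0$ concerns approximation within a factor of two. Positive $\beta$ gives factors tending to one, and negative $\beta$ gives factors that grow polynomially in $1/\varepsilon$. At the excluded endpoint $\beta=-1$, Algorithm 1 runs in polynomial time.

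## 6 Conclusions and Outlook

Demonstrating an optimal policy can be far from the best way to teach a learner with an incomplete worldview. Under exact matching, and unless P = NP, the guarantee that [14] proves for this strategy still cannot be improved by a fixed factor in polynomial time, even when good demonstrations exist. For a fixed number of bounded features, a positive tolerance makes approximation possible, and under SETH we determined the exponent of its cost.

Our lower bounds are worst-case statements about specially constructed environments. They are consistent with the good performance of TRGreedy on the random gridworlds of [14]. It remains open whether the best demonstration can be found efficiently after a small random perturbation of the features.

## A Proof of Proposition 1

Nonnegativity is immediate. Suppose that $x_i\in K$ and $\|Ax_i-y_i\|\le\varepsilon_i$ for $i=1,2$. Any convex combination of the triples $(x_i,y_i,\varepsilon_i)$ satisfies the same conditions. The minimum in the definition of the loss is therefore convex in $(y,\varepsilon)$, and the loss is concave.

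A concave function on a polytope is minimized at a vertex. If $\ell\le1$, then $Y$ has at most two vertices. They, their losses at $\varepsilon=0$, and policies demonstrating them can be computed by linear programming. ∎

## B Constructions for the Lower Bounds

**Processes.** A *process* has finitely many nodes, one of them initial. Each node has a finite nonempty set of actions. An action $a$ has a rational payoff vector $z_a$ and a rational distribution $T_a$ over the nodes and the outcome "stop". The transition graph is acyclic. The *depth* is the largest number of actions in a run.

The *polytope* of a process is the set of expected total payoffs of all strategies. By backward induction, its support function from node $v$ satisfies
$$h_v(u)=\max_{a\text{ at }v}\Bigl\{\langle u,z_a\rangle+\sum_{v'}T_a(v')h_{v'}(u)\Bigr\},\qquad h_{\rm stop}=0. \tag{3}$$
Running processes in sequence adds their polytopes. Offering a choice between processes gives the convex hull of their polytopes.

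**Lemma 1.** *A process of depth at most $H$ can be converted in polynomial time into an MDP with a prescribed rational discount factor $\gamma$ and one initial state, such that $K$ is the polytope of the process. Each feature vector is $0$ or $\gamma^{-t}z_a$ with $t\le H$. Deterministic transitions remain deterministic.*

*Proof.* The initial state has feature $0$ and permits the actions of the initial node. If the $t$-th action is $a$ and leads to $v$, the MDP enters the state $(t,a,v)$. This state has feature $\gamma^{-t}z_a$ and permits the actions of $v$. If $v$ is "stop", it leads to an absorbing state with feature $0$. The discounted feature sum of a run equals its total payoff. ∎

**Encoders.** An *$n$-bit encoder in $\mathbb R^\ell$ with margin $\eta>0$* assigns a process with polytope $Y_\tau$ to each partial assignment $\tau\in\{0,1,*\}^n$, subject to two conditions.

- **(E1)** $Y_\tau$ is the convex hull of the sets $Y_b$, over all $b\in\{0,1\}^n$ that extend $\tau$.
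- **(E2)** For every $b\in\{0,1\}^n$ there is $\theta\in[0,2]^{\ell-1}$ such that $h_{Y_b}(\theta,1)\ge h_{Y_{b'}}(\theta,1)+\eta$ for all other $b'\in\{0,1\}^n$.

**Lemma 2.** *For $\ell\ge2$ and $m\ge1$ there is an $(\ell-1)m$-bit encoder in $\mathbb R^\ell$ with margin $4^{-m}$. Each of its processes can be built in polynomial time and has $O(\ell m)$ nodes, at most two actions per node, and payoffs of norm at most $2$.*

*Proof.* Take the road of Section 3. The initial coin toss pays $(0,4^{-m-1})$. The lower lane at stage $j<m$ pays $(0,4^{j-m})$, and the upper lane at stage $m$ pays $(1,-1)$. All other payoffs vanish, and the process stops after stage $m$. By (2), a deterministic policy has expected payoff $(p_m,-p_m^2)$.

Run $\ell-1$ copies in sequence, with copy $i$ paying into coordinates $i$ and $\ell$. For a partial assignment $\tau$, delete the actions that contradict it. Then (E1) holds.

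Each $Y_b$ is a single point $(p,-\|p\|^2)$ with $p\in[0,1]^{\ell-1}$, and distinct strings give $\|p-p'\|\ge2^{-m}$. For $\theta=2p$, the difference in (E2) equals $\|p-p'\|^2\ge4^{-m}$. ∎

Now take a CNF formula with at most $n$ variables. We may assume that it has a clause and that no clause is a tautology. Let $\tau_C$ be the partial assignment that falsifies the literals of clause $C$ and leaves the other variables free. Define
$$Y^+=Y_{(*,\dots,*)},\qquad Y^-=\operatorname{conv}\bigcup_C Y_{\tau_C}.$$
Both are polytopes of processes.

**Lemma 3.** *We have $Y^-\subseteq Y^+$, with equality if the formula is unsatisfiable. If it is satisfiable, some unit vector $u$ with nonnegative entries satisfies $h_{Y^+}(u)\ge h_{Y^-}(u)+\eta/(2\ell)$.*

*Proof.* By (E1), $Y^+$ is the convex hull of all $Y_b$, and $Y^-$ is the convex hull of those for which $b$ falsifies the formula. If $b$ satisfies the formula, apply (E2) to $b$ and normalize $(\theta,1)$, whose norm is at most $2\ell$. ∎

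**The teaching instance.** Identify $\mathbb R^\ell$ with the first $\ell$ coordinates of $\mathbb R^k$. Choose a rational $\lambda>0$ and a nonempty set $J\subseteq\{1,\dots,k\}$. Form a process with two initial actions.

- The *safe* action runs the process for $\lambda Y^+$.
- The *harmful* action leads to a choice of $j\in J$, which pays $-e_j$, and then runs the process for $\lambda Y^-$.

Lemma 1 gives an MDP with
$$K=\operatorname{conv}(\lambda Y^+\cup K^-),\qquad K^-=\lambda Y^--\operatorname{conv}\{e_j:j\in J\}.$$
Throughout, $q$ denotes the probability with which a policy takes the harmful action. Its feature expectations have the form
$$(1-q)x^++qx^-,\qquad x^+\in\lambda Y^+,\quad x^-\in K^-. \tag{4}$$

**Lemma 4.** *Fix $\kappa\in(0,1)$, and let $\bar a$ be the largest number of actions at a state of this MDP. Replace the harmful action by $M=(2\bar a)^{\lceil1/(\kappa(1-\gamma))\rceil}$ identical copies. For every worldview $A$ and every demonstration $y\in AK^-$, the maximum-entropy learner has $q\ge1-\kappa$.*

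*Proof.* The MDP with the safe action removed has $K^-$ as its set of feature expectations. Hence some stationary policy with $q=1$ matches $y$. Choosing uniformly among the copies gives it causal entropy at least $\log M$.

The initial state is visited only once, so a policy with harmful probability $q$ has causal entropy at most
$$\log2+q\log M+\frac{\gamma\log\bar a}{1-\gamma}\le(q+\kappa)\log M.$$
A maximizer therefore has $q+\kappa\ge1$. ∎

For fixed $\gamma$ and $\kappa$, the copies increase the size only polynomially. They do not change $K$.

## C Proof of Theorem 1

Given a 3-CNF formula with $n$ variables, use Lemma 2 with $\ell=2$ and $m=n$. Fix a rational $\kappa$ with $0<\kappa\le\delta\rho/8$, and choose $\lambda$ so that $\lambda Y^+\subseteq\kappa B$. Build the teaching instance with $k=3$ and $J=\{3\}$, including the copies from Lemma 4. This takes polynomial time.

By (4), we have $1\le\operatorname{diam}K\le1+2\kappa$ and $|R(\pi)+\rho q|\le\kappa$. Hence $|R^*|\le\kappa$ and
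$$\rho q-2\kappa\le R^*-R(\pi)\le\rho q+2\kappa. \tag{5}$$

If a demonstration $y$ lies in $AK^-=\lambda Y^-$, then by Lemma 4 and (5) the maximum-entropy learner loses at least
$$\rho-3\kappa\ \ge\ (1-\delta)\rho+2\kappa\ \ge\ (1-\delta)\rho\operatorname{diam}K. \tag{6}$$
If the formula is unsatisfiable, then $Y=\lambda Y^-$ by Lemma 3. So (6) applies to every demonstration.

If the formula is satisfiable, take $u$ from Lemma 3 and demonstrate a maximizer of $\langle u,\cdot\rangle$ over $\lambda Y^+$. By (4), a policy with $q>0$ has a strictly smaller value in direction $u$. Every matching policy therefore has $q=0$, and (5) gives $\mathrm{OPT}_0\le2\kappa\le\delta\rho\operatorname{diam}K$. This proves (a).

For (b), run the supposed algorithm within its time bound. Accept if it returns a demonstration outside $\lambda Y^-$, which can be tested by linear programming. For a satisfiable formula it must do so, by (6). For an unsatisfiable formula no such demonstration exists. ∎

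## D Proof of Theorem 2

**Part (a).** Let $P_t(s,s')$ be the convex hull of the vectors $\sum_{i<t}\gamma^iA\phi(s_i)$ over all walks $s=s_0,\dots,s_t=s'$. It may be empty, and for $t\le1$ it has at most one point. We have
$$P_{t+t'}(s,s')=\operatorname{conv}\bigcup_{s''}\bigl(P_t(s,s'')+\gamma^tP_{t'}(s'',s')\bigr).$$
A sum or a convex hull of planar polygons has at most as many vertices as those polygons have in total. Splitting $t$ into two nearly equal parts shows that, for $t\ge1$, each $P_t(s,s')$ has at most $(2|S|)^{\lceil\log_2t\rceil}$ vertices.

A deterministic stationary policy follows a path and then repeats a cycle. Conversely, any walk followed by a repeated closed walk can be realized by a history-dependent policy. The visible feature expectations achievable from $s$ thus form the polygon
$$V_s=\operatorname{conv}\bigcup_{s'\in S,\ 0\le t<|S|,\ 1\le t'\le|S|}\Bigl(P_t(s,s')+\frac{\gamma^t}{1-\gamma^{t'}}P_{t'}(s',s')\Bigr).$$
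Moreover, $Y=\sum_s\Pr(s_0=s)V_s$.

These formulas compute all vertices of $Y$ in time $N^{O(\log N)}$, using numbers of polynomial length. Evaluate the loss at each vertex by linear programming. By Proposition 1, the best vertex attains $\mathrm{OPT}_0$.

**Part (b).** We need a deterministic encoder.

**Lemma 5.** *For $m\ge1$ there is an $m^2$-bit encoder in $\mathbb R^2$ with margin $1$ whose processes have deterministic transitions and can each be built in time $2^{O(m)}$.*

*Proof.* Put
$$W=2^m,\quad \Sigma=\{0,\dots,W-1\},\quad \nu=4W,\quad \Lambda=9\nu^mW^2,\quad L_i=2^i-1,\quad t_j=2^{j-1}.$$
At level $i\le m$ we consider words $z\in\Sigma^{L_i}$ and integer offsets $0\le x\le W(L_m-L_i)$. Write $|z|$ for the sum of the letters of $z$. The *counter* at position $t$ is $x_t=x+z_1+\dots+z_{t-1}$, which is at most $W^2$. Define
$$\Gamma_i(z,x)=\sum_{j=1}^i\nu^{-j}z_{t_j}x_{t_j}\in[0,W^2/4].$$

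We define scores that depend affinely on a parameter $\theta\in[0,1]$. Let $\Phi_0=0$. For $i\ge1$, write $z=z'az''$ with middle letter $a$, and put $x''=x+|z'|+a$. Both $x$ and $x''$ are admissible offsets at level $i-1$. Set
$$\Psi_i(z,x)=4\nu^i\bigl[a\theta+\Gamma_{i-1}(z',x)-\Gamma_{i-1}(z'',x'')\bigr]-2a^2,$$
$$\Phi_i(z,x)=\Lambda\bigl[\Phi_{i-1}(z',x)+\Phi_{i-1}(z'',x'')\bigr]+\Psi_i(z,x).$$
Since $|\Psi_i|\le4\nu^m(W+W^2/4)+2W^2\le4\nu^mW^2$, we have $\Lambda\ge2\max|\Psi_i|+1$.

Fix digits $d_1,\dots,d_m\in\Sigma$. Put $\theta_i=\sum_{j\le i}d_j\nu^{-j}$ and $\theta=\theta_m$. Let $Z_0$ be the empty word and $Z_i=Z_{i-1}d_iZ_{i-1}$. For $j\le i$, the letter of $Z_i$ at position $t_j$ is $d_j$.

*Claim.* The value $F_i=\Phi_i(Z_i,x)$ does not depend on the offset $x$, and $\Phi_i(z,x)\le F_i-1$ for all $z\ne Z_i$.

We use induction on $i$, the case $i=0$ being trivial. Suppose first that $z'=z''=Z_{i-1}$. Corresponding counters in the two halves differ by $|Z_{i-1}|+a$, so
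$$\Gamma_{i-1}(z',x)-\Gamma_{i-1}(z'',x'')=-(|Z_{i-1}|+a)\,\theta_{i-1}.$$
Also $\nu^i(\theta-\theta_{i-1})=d_i+e$ for some $0\le e<\frac14$. It follows that
$$\Psi_i(z,x)=-2(a-d_i-e)^2+2(d_i+e)^2-4\nu^i|Z_{i-1}|\theta_{i-1}.$$
This does not depend on $x$, and neither does the remaining term $2\Lambda F_{i-1}$ of $\Phi_i$. The letter $a=d_i$ beats every other letter by at least $2(\frac9{16}-\frac1{16})=1$.

If instead $z'\ne Z_{i-1}$ or $z''\ne Z_{i-1}$, then
$$\Phi_i(z,x)\le2\Lambda F_{i-1}-\Lambda+\max|\Psi_i|\le2\Lambda F_{i-1}-\max|\Psi_i|-1\le F_i-1.$$
This proves the claim.

Unrolling the recursion gives $\Phi_m(z,0)=\sum_t\varphi_t(x_t,z_t;\theta)$, because each term involves only one letter and the counter at its position. Each $\varphi_t$ is affine in $\theta$, with integer coefficients of $O(m^3)$ bits.

Take nodes $(t,x)$ with $1\le t\le L_m$ and $0\le x\le W(t-1)$, starting at $(1,0)$. Action $a\in\Sigma$ leads to $(t+1,x+a)$, or stops if $t=L_m$. Its payoff consists of the slope and the intercept of $\varphi_t(x,a;\cdot)$. There are at most $W^4$ actions in total.

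The $m^2$ bits of a run are the binary digits of $z_{t_1},\dots,z_{t_m}$. For a partial assignment, delete the actions at these positions that contradict it. Every run determines one full assignment, so (E1) holds. The claim for $i=m$ gives (E2). ∎

Given a 3-CNF formula with $n$ variables, repeat Appendix C with this encoder and $m=\lceil\sqrt n\rceil$. There are $O(n^3)$ distinct clauses. The MDP, including the copies from Lemma 4, has deterministic transitions and is built in time $2^{O(\sqrt n)}$. An algorithm with running time $O(N^{c\log N})$ for either task would decide the formula in time $2^{O(cn)+O(\sqrt n)}$. For small enough $c$ this contradicts ETH. ∎

## E Proof of Theorem 3

**Part (a).** Test the empty set and then the singletons, using Proposition 1. If none is sufficient, the minimum size is at least two. In that case teach a basis contained in $\mathcal F$ and demonstrate $\pi^*$. The worldview is injective, so the loss is zero.

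**Part (b).** Use Lemma 2 with $\ell=2$. Fix a rational $\kappa$ with $0<\kappa\le\delta/10$, and choose $\lambda$ with $\lambda Y^+\subseteq\kappa B$. Build the teaching instance with $J=\{1,\dots,k\}$ and the copies from Lemma 4.

By (4), $|\sqrt k\,R(\pi)+q|\le2\kappa$. Hence $\sqrt k\,R^*$ is within $2\kappa$ of $0$, and $\sqrt k\,R_{\min}$ is within $2\kappa$ of $-1$. This has two consequences:

- A policy with $q=0$ has relative performance at least $1-4\kappa/(1-4\kappa)\ge1-\delta$.
- A policy with $q\ge1-\kappa$ has relative performance at most $5\kappa/(1-4\kappa)\le\delta$.

Suppose that the formula is satisfiable, and teach $e_1,e_2$. The vector $u$ of Lemma 3 is nonnegative, so $\langle u,Ax\rangle\le\lambda h_{Y^-}(u)$ for all $x\in K^-$. Demonstrating a maximizer of $\langle u,\cdot\rangle$ over $\lambda Y^+$ therefore forces $q=0$.

Suppose that the formula is unsatisfiable and that some $e_j$ is not taught. Since $Y^+=Y^-$, every point of $K$ has the form
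$$x=x'-\sum_iq_ie_i,\qquad x'\in\lambda Y^-,\quad q_i\ge0,\quad\sum_iq_i\le1.$$
The point $x-(1-\sum_iq_i)e_j$ belongs to $K^-$ and agrees with $x$ on all taught features. Thus every demonstration lies in $AK^-$, and the maximum-entropy learner has $q\ge1-\kappa$ by Lemma 4.

Finally, take $\delta<\min(v,1-v)$. An algorithm with factor below $k/2$ returns fewer than $k$ features exactly when the formula is satisfiable. ∎

## F Proof of Theorem 4

**Approximating $Y$.** Put $\Delta=\sqrt{2r\alpha\varepsilon}$ and $P=\operatorname{conv}\{y_z:z\in Z\}$. Following [4, 9], we show that
$$Y\subseteq P+\tfrac12\alpha\varepsilon B. \tag{7}$$
Let $u$ be a unit vector, and let $y$ maximize $\langle u,\cdot\rangle$ over $Y$. The ray from $y$ in direction $u$ meets the boundary of the cube at a point $z^0=y+tu$ with $t\ge r$. Choose $z\in Z$ with $\|z-z^0\|\le\Delta$.

Since $y_z$ is the projection of $z$ onto $Y$, we have $\langle z-y_z,y-y_z\rangle\le0$. Therefore
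$$t\langle u,y-y_z\rangle=\langle z^0-y,y-y_z\rangle\le\Delta\|y-y_z\|-\|y-y_z\|^2\le\Delta^2/4.$$
Hence $h_Y(u)-h_P(u)\le\Delta^2/(4r)=\alpha\varepsilon/2$, which proves (7).

**The loss.** Let $y^*$ attain $\mathrm{OPT}_\varepsilon$, and choose $\bar y\in P$ within $\alpha\varepsilon/2$ of it. Then
$$\min_{z\in Z}\operatorname{Loss}_\varepsilon(y_z)\le\operatorname{Loss}_\varepsilon(\bar y)\le\operatorname{Loss}_{(1+\alpha/2)\varepsilon}(y^*)\le(1+\alpha/2)\,\mathrm{OPT}_\varepsilon.$$
The first step uses concavity in $y$, and the second uses the triangle inequality. The third uses concavity in $\varepsilon$ together with $\operatorname{Loss}_0\ge0$. Including the estimation error, the factor is $(1+\frac\alpha2)(1+\frac\alpha{2+\alpha})=1+\alpha$.

**The running time.** For fixed $\ell$, the grid has $O((1+r/(\alpha\varepsilon))^{(\ell-1)/2})$ points. Rational convex quadratic programs can be solved exactly in polynomial time [17]. Each projection is such a program over occupancy measures.

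The test $\operatorname{Loss}_\varepsilon(y)\ge g$ also reduces to such a program. It asks whether $\|Ax-y\|^2\le\varepsilon^2$ for some $x\in K$ with $\langle w,x\rangle\le R^*-g$.

Mixing a point that matches $y$ with a point of reward $R_{\min}$ shows that
$$\min\{1,\varepsilon/(2r)\}\,(R^*-R_{\min})\le\operatorname{Loss}_\varepsilon(y)\le R^*-R_{\min}.$$
Bisection therefore reaches the required relative accuracy after polynomially many tests. ∎

## G Proof of Theorem 5

Two further constructions are needed. The first shortens a process, so that discounting costs little precision. The second produces an approximate ball, which offsets the learner's tolerance.

**Lemma 6.** *Consider a process with $M$ nodes, at most two actions per node, and payoffs of norm at most $G$. For any integer $t\ge1$, it can be converted into a process with the same polytope, depth at most $\lceil M/t\rceil$, and payoffs of norm at most $tG$. The time required is $2^t$ times a polynomial.*

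*Proof.* Order the nodes topologically and divide them into consecutive blocks of size $t$, the last possibly smaller. A new action at $v$ selects one old action at every node of the block of $v$, and follows these choices until the run leaves the block. Give it the resulting expected payoff and exit distribution.

There are at most $2^t$ new actions per node, and each one leaves the block. Backward induction over the blocks shows that all support functions in (3) are unchanged. ∎

**Lemma 7.** *Fix $\ell$. For rational $\xi\in(0,\frac12)$, one can build in polynomial time a process in $\mathbb R^\ell$ whose polytope $B'$ satisfies $(1-\xi)B\subseteq B'\subseteq B$. It has $O(\log(1/\xi))$ nodes, at most two actions per node, and payoffs of norm at most $2^\ell$.*

*Proof.* We first merge two processes with initial nodes $P_0,Q_0$ and nonnegative support functions. Put $\psi_j=2^{-j-1}\pi$, $\chi_j=\cos\psi_{j+1}$ and $C_j=\prod_{i<j}\chi_i$. Viète's product gives $C_j\ge2/\pi$.

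Add the following nodes for $0\le j<I$, with zero payoffs. At $P_{j+1}$ one chooses $P_j$ or $Q_j$, moves there with probability $\chi_j$, and otherwise stops. At $Q_{j+1}$ one moves to $P_j$ or $Q_j$ with probability $\frac12$ each.

Fix $u$, and let $\sigma=(h_{P_0}(u)^2+h_{Q_0}(u)^2)^{1/2}$. There are angles $\omega_j\in[0,\psi_j]$ such that
$$h_{P_j}(u)=C_j\sigma\cos\omega_j,\qquad h_{Q_j}(u)=C_j\sigma\cos(\psi_j-\omega_j).$$
For $j=0$ these are polar coordinates. The inductive step follows from (3) with $\omega_{j+1}=\min(\omega_j,\psi_j-\omega_j)$, because
$$\tfrac12\bigl[\cos\omega_j+\cos(\psi_j-\omega_j)\bigr]=\chi_j\cos(\psi_{j+1}-\omega_{j+1}).$$

Start at $P_I$ and multiply all payoffs by $1/C_I$. The resulting support function lies between $\sigma\cos\psi_I$ and $\sigma$.

Round each $\chi_j$ and the factor $1/C_I$ down to a rational number, with relative error at most $\zeta$. The recursion is monotone and homogeneous, so this multiplies the support function by a factor in $[(1-\zeta)^{I+1},1]$. Choose $I=O(\log(1/\xi))$ with $\cos\psi_I\ge1-\xi/(2\ell)$, and $\zeta=\xi/(2\ell(I+1))$. The merged support function then lies in $[(1-\xi/\ell)\sigma,\sigma]$.

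A single node with payoffs $\pm e_i$ has support function $|u_i|$. Merging these $\ell$ processes one at a time gives a support function between $(1-\xi)\|u\|$ and $\|u\|$. The payoffs have norm at most $(\pi/2)^{\ell-1}$. ∎

**The instance.** Take a formula with $n$ variables and any fixed clause width, where $n$ is large. Apply Lemmas 2 and 3 with $m=\lceil n/(\ell-1)\rceil$, and put $\bar\eta=4^{-m}/(2\ell)$. Take $B'$ from Lemma 7 with $\xi=\bar\eta/2$.

Build the teaching instance with $k=\ell+1$, $J=\{k\}$ and $w=e_k$, but replace $Y^+$ by $Y^++sB'$. The rational number $s\in(0,1]$ is chosen below. The copies from Lemma 4 are not needed.

Apply Lemma 6 with $t=\lceil\log_2m\rceil$ to the process for $Y^++sB'$ and to the process for each clause. The complete process has polynomial size and depth at most $H=O(m/\log m)$. Before scaling by $\lambda$, its visible payoffs have norm at most $t2^\ell$. Neither bound depends on $s$. Set
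$$\lambda=\gamma^H/(t2^\ell)=2^{-o(m)}.$$
Lemma 1 then gives visible feature vectors of norm at most $1$.

Let $\varepsilon$ be the largest number of the form $2^{-i}$ with $\varepsilon^{1+\beta}<\lambda\bar\eta/2$, and put $s=\varepsilon/\lambda$. Then
$$\alpha\varepsilon<\lambda\bar\eta/2,\qquad \alpha\varepsilon=2^{-2m-o(m)}. \tag{8}$$
Since $\varepsilon=2^{-\Theta(m)}$, we have $s\le1$ for large $n$. The input length is polynomial in $n$.

**The gap.** A policy loses exactly its harmful probability $q$. Thus $\operatorname{Loss}_\varepsilon(y)=1$ if and only if $y$ is within distance $\varepsilon$ of $\lambda Y^-$. This can be tested in polynomial time by convex quadratic programming.

If the formula is unsatisfiable, then $Y\subseteq\lambda Y^-+\varepsilon B$. Every demonstration has loss $1$.

If it is satisfiable, take $u$ from Lemma 3, and let $y$ maximize $\langle u,\cdot\rangle$ over $\lambda(Y^++sB')$. Then
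$$\langle u,y\rangle\ge\lambda\bigl(h_{Y^-}(u)+\bar\eta+s(1-\bar\eta/2)\bigr)\ge\lambda h_{Y^-}(u)+\varepsilon+\lambda\bar\eta/2.$$
By (4), with $Y^++sB'$ in place of $Y^+$, every policy that matches $y$ within $\varepsilon$ satisfies
$$\varepsilon\ge\langle u,y-A\mu(\pi)\rangle\ge q\,(\varepsilon+\lambda\bar\eta/2).$$
With (8), this gives $\mathrm{OPT}_\varepsilon<1/(1+\alpha)$. A $(1+\alpha)$-approximate demonstration therefore has loss below $1$ exactly when the formula is satisfiable.

**The running time.** By (8), the algorithm excluded in the theorem would decide the formula in time
$$2^{(2m+o(m))\left(\frac{\ell-1}2-c\right)}\operatorname{poly}(n)=2^{\left(1-\frac{2c}{\ell-1}\right)n+o(n)}.$$
The coefficient of $n$ is below one and does not depend on the clause width. This contradicts SETH. ∎
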